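# The number of basis functions needed for the Bermudan put, with and without the in-the-money restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares Monte Carlo method for a Bermudan put on one Black–Scholes asset with positive interest rate and fixed exercise dates. The basis consists of the first $K$ weighted Laguerre functions, sufficiently many fresh paths are drawn at each date, and exercise is allowed only in the money. We show that the loss of the exercise rule is at most $\exp(-(\gamma+o(1))\log^2K)$ with an explicit $\gamma$, and that this rate is attained along a subsequence. If the regression uses all paths instead of the in-the-money paths, the number of basis functions beyond which a given small loss is guaranteed is raised to a power $\theta+o(1)$ with $\theta\ge2$. For $N$ equally spaced dates, $\theta\sim(4-2\sqrt2)\sqrt N$.

## 1 Introduction

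Let $B$ be a one-dimensional Brownian motion, let $x_0,\kappa,r,\sigma>0$, and put
$$X(t)=x_0\exp\big(\sigma B_t+(r-\sigma^2/2)t\big).$$
Fix $N\ge2$ and dates $0=T_0<T_1<\dots<T_N=T$. Write $\nu_n$ for the law of $X(T_n)$, and $P_nf(x)=E[f(X(T_{n+1}))\mid X(T_n)=x]$. The put with strike $\kappa$, exercisable at $T_1,\dots,T_N$, has discounted payoffs $g_n(x)=e^{-rT_n}(\kappa-x)^+$. Its price is $q_0(x_0)$, where
$$v_N=g_N,\qquad q_n=P_nv_{n+1},\qquad v_n=g_n\vee q_n .$$
For $1\le n<N$, the set $\{g_n>q_n\}$ is an interval $(0,b_n)$ with $0<b_n<\kappa$ (Lemma 2).

In Kusuoka's formulation [9] of the method of Longstaff and Schwartz [10], the regression at date $n$ is carried out on a set $D_n$ outside which it is optimal to continue. We make the following assumption on these sets and on the regression space $V_K$.

**(A)** $D_n=(0,d_n)$ with $b_n<d_n\le\infty$, and $V_K=\{e^{-\beta x}p(x);\ p\text{ is a polynomial},\ \deg p<K\}$. Either $\beta=1/2$, or $\beta=0$ and all $d_n$ are finite.

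For $\beta=1/2$, the space $V_K$ is spanned by the first $K$ weighted Laguerre functions, the system proposed in [10].

The exercise rule is built backwards, starting from $U_N=g_N$. For $n=N-1,\dots,1$, draw $L$ new independent copies $X_i$ of $X$. Let $Y_i$ be the discounted payoff obtained on $X_i$ by following the rule from date $n+1$ on. Let $\hat q_n\in V_K$ be a measurably chosen minimizer of
$$\sum_{i=1}^L|Y_i-\psi(X_i(T_n))|^2\,1_{D_n}(X_i(T_n)),\qquad\psi\in V_K .$$
The exercise region and the value of the rule at date $n$ are
$$S_n=\{x<d_n\wedge\kappa;\ g_n(x)>\hat q_n(x)\},\qquad U_n=1_{S_n}g_n+1_{S_n^c}P_nU_{n+1}.$$
We also allow $L=\infty$, in which case $\hat q_n$ is the projection of $P_nU_{n+1}$ on $V_K$ in $L^2(D_n,\nu_n)$. The quantity of interest is the expected loss
$$\mathcal E(K,L)=E[P_0(v_1-U_1)(x_0)].$$
It is also the downward bias of the price obtained by running the rule on independent paths.

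**Remark 1** The two choices in [9, Remark 1] are $d_n=\infty$ (all paths) and $d_n=\kappa$ (in-the-money paths). Unlike [9], we forbid exercise at zero payoff for both choices, so that only the regression is being compared.

Kusuoka [9, Corollary 5] bounds the error by sampling terms plus the distances from $P_nU_{n+1}$ to $V_K$ in $L^2(D_n,\nu_n)$. We determine the size of these distances for the put, how much they can be reduced by the choice of $D_n$, and how they compare with the true loss. Put
$$t_n=\sigma^2T_n,\qquad s_n=\sigma^2(T_{n+1}-T_n),\qquad\bar s_n=\sigma^2(T-T_n),$$
and
$$
\begin{aligned}
\Gamma_n&=\frac2{t_n}, & \gamma_n&=\Gamma_n+\frac4{s_n} &&\text{if } d_n<\infty,\\
\Gamma_n&=\frac1{2t_n}, & \gamma_n&=\Gamma_n+\frac1{\bar s_n} &&\text{if } d_n=\infty .
\end{aligned}\tag{1}
$$
Let $\gamma=\min_n\gamma_n$ and $\Gamma=\max_n\Gamma_n$, over $1\le n<N$. Theorem 10 shows that, if $\log L\ge((\gamma\vee\Gamma)+\delta)\log^2K$ for some $\delta>0$, then
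$$\mathcal E(K,L)\le\exp\big(-\gamma\log^2K+O(\log K\log\log K)\big),$$
and that the reverse inequality holds along a sequence of values of $K$ whose consecutive ratios are at most a power of $\log K$. Corollary 11 deduces the comparison stated in the abstract.

The two cases of (1) have different origins. On a bounded interval, $V_K$ resolves distances of order $K^{-2}$ from the origin, where the non-affine part of $q_n$ is governed by the next exercise date. On the half-line, $V_K$ covers only the range from $K^{-1}$ to $K$, and the tail of $q_n$ at infinity is governed by the maturity.

Longstaff and Schwartz recommended the in-the-money restriction on the ground that it saves basis functions; their evidence was numerical. Convergence as $K\to\infty$ was proved without a rate in [2]. The results of [13], [5] and [15] give convergence or upper bounds, under smoothness hypotheses or after localizing the state space. The lower bounds of [7] and [6] concern the number of paths, in problems with no approximation error. Belomestny [1] showed that the loss can be quadratic in the regression error, and Ibáñez and Velasco [8] stress that it is decided near the exercise boundary. Both ideas are used in Section 3. We know of no earlier determination of the rate in $K$, or of the gain from the restriction. The main difficulty is that a lower bound on the loss requires a lower bound on an oscillating error at the single point $b_n$. This is the purpose of Lemma 8.

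## 2 Preliminary Results

Throughout, $K$ is large and $\lambda=\log K$. Constants $C,c>0$ may change from line to line. They do not depend on $K$, on $L$, or on the samples. We write $F\preceq G$ if $F\le e^{C\lambda\log\lambda}G$ for all large $K$, and $F\approx G$ if $F\preceq G\preceq F$.

The density $\rho_n$ of $\nu_n$ satisfies $\log\rho_n(x)=-(\log x)^2/(2t_n)+O(1+|\log x|)$. With $\mu_n=(r-\sigma^2/2)(T_{n+1}-T_n)$ we have
$$P_nh(e^y)=\frac1{\sqrt{2\pi s_n}}\int h(e^u)\exp\Big(-\frac{(u-y-\mu_n)^2}{2s_n}\Big)du.\tag{2}$$

**Lemma 2** Let $1\le n<N$, $\alpha_n(x)=e^{-rT_{n+1}}\kappa-e^{-rT_n}x$ and $\phi_n=q_n-\alpha_n$.

(1) There is $b_n\in(0,\kappa)$ such that $c\le(q_n-g_n)(x)/(x-b_n)\le C$ for $x\in(0,\kappa]\setminus\{b_n\}$. Also $q_n>g_n$ on $[\kappa,\infty)$.

(2) We have $\phi_n>0$, and
$$\log\phi_n(x)=-\frac{(\log x)^2}{2s_n}+O(|\log x|)\quad(x\to0),\qquad \log q_n(x)=-\frac{(\log x)^2}{2\bar s_n}+O(\log x)\quad(x\to\infty).$$

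(3) The function $\Phi(y)=\phi_n(e^y)$ extends to an entire function. It satisfies $|\Phi(y+i\vartheta)|\le e^{\vartheta^2/2s_n}\Phi(y)$ for real $y,\vartheta$, and $|\Phi(y+2\pi i)|/\Phi(y)\to e^{2\pi^2/s_n}$ as $y\to-\infty$.

*Proof.* Let $w_n(x)=v_n(x)-e^{-rT_n}(\kappa-x)$ and $b_N=\kappa$. Then $0\le w_n(x)\le x$ and $\phi_n=P_nw_{n+1}$. Suppose that $w_{n+1}$ is nondecreasing and vanishes exactly on $(0,b_{n+1}]$, as $w_N$ does. By (2), $\phi_n$ is smooth, $\phi_n'>0$ and $\phi_n(0+)=0$.

On $(0,\kappa]$ we have $q_n-g_n=\phi_n-\kappa(e^{-rT_n}-e^{-rT_{n+1}})$. This is negative at $0+$ and positive at $\kappa$, since $q_n>0$. So it has exactly one zero $b_n$, which is simple, and assertion (1) follows. Moreover
$$w_n(x)=\big(\phi_n(x)-\kappa(e^{-rT_n}-e^{-rT_{n+1}})\big)\vee e^{-rT_n}(x-\kappa)^+,$$
which continues the induction.

The first estimate in assertion (2) is now a Gaussian tail estimate in formula (2). So is the second, because $q_n(x)$ lies between $E[g_N(X(T))\mid X(T_n)=x]$ and $\kappa\sum_{j>n}P(X(T_j)<\kappa\mid X(T_n)=x)$.

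Finally, formula (2) defines the entire extension and gives
$$|\Phi(y+i\vartheta)|=e^{\vartheta^2/2s_n}\,\Phi(y)\,\Big|\int e^{i\vartheta u/s_n}\,\pi_y(du)\Big|.$$
Here $\pi_y$ is the probability measure proportional to $w_{n+1}(e^u)e^{-(u-\mu_n)^2/2s_n}e^{uy/s_n}du$. As $y\to-\infty$, it converges weakly to the point mass at $\log b_{n+1}$, the left end of its support. This proves assertion (3). ∎

For the rest of this section, fix $n\in\{1,\dots,N-1\}$ and $D=(0,d)$ with any $d\in(0,\infty]$. We take $\beta=1/2$ if $d=\infty$, and define $\gamma_n,\Gamma_n$ by (1) with $d$ in place of $d_n$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D,\nu_n)$, let $\|\cdot\|_\infty$ be the supremum over $D$, and let $\Pi_K$ be the orthogonal projection on $V_K$.

We use the classical inequalities of Nikolskii, Markov and Bernstein [4, Chapter 4]. For $\deg p<j$ and $z\in\mathbf C$, they read
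$$\sup_{[-1,1]}|p|\le j\|p\|_{L^2(-1,1)},\qquad\sup_{[-1,1]}|p'|\le j^2\sup_{[-1,1]}|p|,\qquad|p(z)|\le|z+\sqrt{z^2-1}|^j\sup_{[-1,1]}|p|,\tag{3}$$
with the branch for which $|z+\sqrt{z^2-1}|\ge1$. The last one implies, for any interval $J$,
$$|p(z)|\le C\sup_J|p|\qquad\text{if }\deg p=O(K)\text{ and }\operatorname{dist}(z,J)=O(K^{-2}|J|).\tag{4}$$

**Lemma 3** The following hold uniformly in $\psi\in V_K$.

(1) $\sup_I(|\psi|+|\psi'|)\le CK^3\|\psi\|$ for each fixed compact interval $I\subset D$.

(2) $\|\psi\|_\infty\preceq e^{\Gamma_n\lambda^2/2}\|\psi\|$.

(3) If $d=\infty$, then $|\psi(x)|\le e^{-K}\|\psi\|$ for $x\ge20K$.

*Proof.* Write $\psi=e^{-\beta x}p$. Assertion (1) follows from the first two inequalities in (3). If $d<\infty$, apply the first inequality in (3) and then (4) on $J=[K^{-2},d]$, where $\rho_n\succeq e^{-\Gamma_n\lambda^2}$. This gives assertion (2).

Let $d=\infty$, and let $\tau$ be the Taylor polynomial of $e^{-x/2}$ of degree $100K$. Then $|\tau(x)e^{x/2}-1|\le1/2$ on $[0,20K]$. The preceding argument, applied to $p\tau$ on $J=[1/K,20K]$, gives the bound of assertion (2) on $(0,20K]$. For $y\ge20$, the last inequality in (3), applied on $[0,K]$, gives
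$$|\psi(Ky)|\le(4ye^{(1-y)/2})^K\sup_{[0,K]}|\psi|\le100^{-K}\sup_{[0,K]}|\psi| .$$
This proves assertion (3) and the rest of assertion (2). ∎

Put $x_K=\lambda^7/K^2$ if $d<\infty$, and $x_K=\lambda^7/K$ if $d=\infty$.

**Lemma 4** Let $f=P_nh$ with $|h|\le M$, and let $\alpha$ be an affine function whose two coefficients are at most $M$ in absolute value. For $K$ large, independently of $h,\alpha,M$, there is $\psi\in V_K$ such that
$$|f-\psi|\le|f-\alpha|1_{\{x\le2x_K\}}+|f|1_{\{x\ge K/2\}}+Me^{-\lambda^3}\quad\text{on }D,$$
and $|\alpha-\psi|\le Me^{-\lambda^3}$ on $(0,x_K]$.

*Proof.* We may take $M=1$. Let $m=\lceil2\lambda^3\rceil$ and $\partial=x\,d/dx$. Differentiating (2) gives $|\partial^jf|\le\sqrt{j!}\,s_n^{-j/2}\le(Cm)^j$ for $j\le2m$. Choose a smooth $\chi:(0,\infty)\to[0,1]$ with $\chi=0$ on $(0,1]$, $\chi=1$ on $[2,\infty)$, and $|\partial^j\chi|\le(Cm)^j$ for $j\le2m$. This is the usual Ehrenpreis cut-off: in the variable $\log x$, convolve a step function with $2m$ uniform densities of width $1/(4m)$ and one narrow smooth density.

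*Case 1.* Suppose that $d=\infty$. Put
$$F(x)=\big(1-\chi(2x/K)\big)\big(\alpha(x)+\chi(x/x_K)(f-\alpha)(x)\big).$$
Then $F=\alpha$ on $(0,x_K]$, $F=0$ on $[K,\infty)$, and $|\partial^jF|\le CK(Cm)^j$ for $j\le2m$. Also $|f-F|$ is bounded by the first two terms in the statement. So it suffices to approximate $F$ uniformly.

The weighted Laguerre functions $\ell_k$ form an orthonormal basis of $L^2((0,\infty),dx)$. They satisfy $|\ell_k|\le1$ and $\mathcal A\ell_k=(k+\frac12)\ell_k$, where $\mathcal A=-x^{-1}\partial^2+x/4$; see [14].

Expand $\mathcal A^m$ into $2^m$ words, and use $\partial x^l=x^l(\partial+l)$. A word with $i$ factors $-x^{-1}\partial^2$ becomes $\pm4^{i-m}x^{m-2i}\prod_{j=1}^i(\partial+l_j)^2$ with $|l_j|\le m$. Since $m^2/x_K=o(K)$, we obtain
$$|\mathcal A^mF(x)|\le CK\,(x/4+Cm^2/x)^m\le CK(K/2)^m,\qquad x_K\le x\le K.$$
On $(0,x_K]$, the formula $\mathcal Ax^j=-j^2x^{j-1}+x^{j+1}/4$ gives $|\mathcal A^mF|\le2(m+1)^{2m}\le(K/2)^m$.

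Integration by parts produces no boundary terms, because $\mathcal Au=-(xu')'+xu/4$. Hence $|\int F\ell_k\,dx|\le CK^2(K/2k)^m$ for $k\ge1$. The sum $\psi$ of the first $K$ terms of the Laguerre series of $F$ therefore satisfies $\sup|F-\psi|\le CK^32^{-m}=o(e^{-\lambda^3})$.

*Case 2.* Suppose that $d<\infty$. Let $K'=\lfloor K/2\rfloor$ and use the variable $x'=K'x/(2d)$. It maps $D$ onto $(0,K'/2)$, leaves $\partial$ unchanged, and maps $x_K$ to a point $x_K'$ with $m^2/x'_K=o(K')$. So the argument of Case 1 applies with $K'$, $x_K'$ and the same $m$. It gives an approximant $e^{-K'x/4d}p(x)$ with $\deg p<K'$, which is bounded on $D$ uniformly in $K$.

Write $e^{-K'x/4d}=e^{-\beta x}e^{-z}$, where $0\le z\le K/8$ on $D$. Replace $e^{-z}$ by its Taylor polynomial of degree $K-K'$. The relative error is at most $e^{K/8}(e/4)^{K/2}\le e^{-cK}$, and the resulting function belongs to $V_K$. ∎

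**Corollary 5** (1) $\|q_n-\Pi_Kq_n\|\preceq e^{-\gamma_n\lambda^2/2}$. The same bound holds for $\sup_I|q_n-\Pi_Kq_n|$ on each fixed compact interval $I\subset D$.

(2) $\|q_n-\Pi_Kq_n\|_\infty\preceq e^{-(\gamma_n-\Gamma_n)\lambda^2/2}$.

(3) $\|\Pi_KP_nh\|_\infty\preceq\sup|h|$, uniformly over bounded measurable $h$ on $(0,\infty)$.

*Proof.* The set $D\cap(\{x\le2x_K\}\cup\{x\ge K/2\})$ has $\nu_n$-measure $\preceq e^{-\Gamma_n\lambda^2}$. Apply Lemma 4 with $f=q_n$ and $\alpha=\alpha_n$. By Lemma 2 (2) and $s_n\le\bar s_n$, the resulting $\psi$ satisfies
$$\|q_n-\psi\|_\infty\preceq e^{-(\gamma_n-\Gamma_n)\lambda^2/2},\qquad\|q_n-\psi\|\preceq e^{-\gamma_n\lambda^2/2},\qquad\sup_I|q_n-\psi|\le Ce^{-\lambda^3}.\tag{5}$$
Since $\|\Pi_Kq_n-\psi\|\le\|q_n-\psi\|$, Lemma 3 gives assertions (1) and (2).

For assertion (3), take $\alpha=0$ and $M=\sup|h|$. Then $\|P_nh-\psi\|_\infty\le2M$ and $\|P_nh-\psi\|\preceq Me^{-\Gamma_n\lambda^2/2}$, and we apply Lemma 3 (2) to $\Pi_KP_nh-\psi$. ∎

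**Lemma 6** $\|q_n-\Pi_Kq_n\|\succeq e^{-\gamma_n\lambda^2/2}$.

*Proof.* If $d=\infty$, then $|\Pi_Kq_n|\le\kappa e^{-K}$ on $[20K,21K]$ by Lemma 3 (3). Integrating over this interval and using Lemma 2 (2) gives the claim.

Let $d<\infty$. We use the fact that $\phi_n$ changes under continuation around the origin, whereas the elements of $V_K$ do not. Let $\psi$ be as in (5), and put
$$u=\Pi_Kq_n-\psi,\qquad y_0=-2\lambda,\qquad H=e^{-2\lambda^2/s_n},\qquad G(\zeta)=\Phi(y_0+\zeta)-u(e^{y_0+\zeta}).$$
By (5) and Corollary 5 (2), $\|u\|_\infty\preceq H$. So (4) and Lemma 2 give $H':=\sup_{|\zeta|\le50}|G(\zeta)|\preceq H$. By Lemma 2 (3),
$$|G(2\pi i)-G(0)|=|\Phi(y_0+2\pi i)-\Phi(y_0)|\ge c\,\Phi(y_0)\succeq H.\tag{6}$$

Let $G_j$ be the Taylor polynomial of $G$ of degree $j-1$. Cauchy's estimates give $|G-G_j|\le2H'(|\zeta|/50)^j$ for $|\zeta|\le7$. On this disc, (3) gives $|G_j|\le j\,15^j\|G_j\|_{L^2(-1,1)}$. Therefore
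$$\sup_{|\zeta|\le7}|G(\zeta)|\le C\,16^j\|G\|_{L^2(-1,1)}+C\,2^{-j}H' .$$
Take $j=\lceil A\lambda\log\lambda\rceil$, with a constant $A$ so large that the last term is negligible in comparison with (6). We obtain $\|G\|_{L^2(-1,1)}\succeq H$.

For $\zeta\in[-1,1]$, the point $x=e^{y_0+\zeta}$ is smaller than $x_K$. The last assertion of Lemma 4 then gives $(q_n-\Pi_Kq_n)(x)=G(\zeta)+O(e^{-\lambda^3})$. In the variable $\zeta$, the density of $\nu_n$ on $[-1,1]$ is $\succeq e^{-\Gamma_n\lambda^2}$. Since $He^{-\Gamma_n\lambda^2/2}=e^{-\gamma_n\lambda^2/2}$, the lemma follows. ∎

We now turn to the error at one point. Let $\varphi_j=e^{-\beta x}p_j$ be the orthonormal system in $L^2(D,\nu_n)$ for which $p_j$ has degree $j$ and positive leading coefficient. It satisfies a recurrence
$$x\varphi_j=A_{j+1}\varphi_{j+1}+B_j\varphi_j+A_j\varphi_{j-1}.$$
Put $R_j=d/4$ if $d<\infty$, and $R_j=j$ if $d=\infty$.

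**Lemma 7** $A_j/R_j\to1$ and $B_j/R_j\to2$ as $j\to\infty$.

*Proof.* Rakhmanov's theorem [12], [11] states that, for a finite measure on $[0,d]$ whose density is positive almost everywhere, $A_j\to d/4$ and $B_j\to d/2$. This settles the case $d<\infty$.

For $d=\infty$ we follow Freud's method of integration by parts. The $p_j$ are orthonormal for the weight $W=e^{-x}\rho_n$. We have $-xW'/W=x+h$, where $h(x)=t_n^{-1}\log x+\text{const}$. The derivatives of $p_j^2W$, $xp_j^2W$ and $xp_jp_{j-1}W$ have integral zero, which gives in turn
$$-\int\frac hx\,p_j^2W=1,\qquad 2j+1=B_j+\int hp_j^2W,\qquad\frac{B_0+\dots+B_{j-1}}{A_j}=A_j+\int hp_jp_{j-1}W .$$
For the third identity we used $\int xp_j'p_{j-1}W=(B_0+\dots+B_{j-1})/A_j$. This holds because $p_j$ is proportional to $x^j-(B_0+\dots+B_{j-1})x^{j-1}+\cdots$, and $A_j$ is the ratio of the leading coefficients of $p_{j-1}$ and $p_j$.

We have $h^2\le C(1+x)-h/x$ on $(0,\infty)$. So the first identity gives $\int h^2p_j^2W\le C(1+B_j)$. The second then gives $B_j=2j+O(\sqrt j)$. The third gives $A_j^2+O(A_j\sqrt j)=j^2+O(j^{3/2})$. ∎

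Let $a_j=\langle q_n,\varphi_j\rangle$. The next lemma shows that the large coefficients $a_j$ cannot all occur at indices where $\varphi_j(b)$ nearly vanishes.

**Lemma 8** Fix $b\in D$. If $k$ is large and $|a_k|\ge\exp(-\frac14\log^3k)$, then there is $j$ with $|j-k|\le\sqrt k$ and $|a_j\varphi_j(b)|\ge k^{-6}|a_k|$.

*Proof.* Let $Z=\{j\ge1;\ |\varphi_j(b)|\le j^{-5}\}$. Let $\mathcal W_k$ be the span of the $\varphi_j$ with $|j-k|\le\sqrt k$, and let $\mathcal Z_k$ be the span of those among them with $j\in Z$.

*Step 1. The set $Z$ is sparse.* By the Christoffel–Darboux formula,
$$0<\varphi_0(b)^2\le\sum_{i\le j}\varphi_i(b)^2=A_{j+1}(\varphi_{j+1}'\varphi_j-\varphi_j'\varphi_{j+1})(b).$$
Lemmas 3 (1) and 7 therefore give $|\varphi_j(b)|\vee|\varphi_{j+1}(b)|\ge cj^{-4}$. So $Z$ contains no two consecutive large integers.

If $d=\infty$, the gaps of $Z$ even tend to infinity. Indeed, let $j\to\infty$ in $Z$, and put $z_i=\varphi_{j+i}(b)/\varphi_{j+1}(b)$. Then $z_0\to0$ and $z_1=1$. The recurrence, divided by $j$, tends to $z_{i+1}+2z_i+z_{i-1}=0$. Hence $|z_l|\to l$ for each fixed $l\ge1$, and so $j+l\notin Z$ for large $j\in Z$.

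*Step 2. Elements of $\mathcal Z_k$ have mass in a middle range.* Put $I=[1,4]$ and $I'=[1/2,5]$ if $d<\infty$. Put $I=[1/12,1/8]$ and $I'=[1/16,1/6]$ if $d=\infty$. We claim that there is $c_*>0$ such that, for large $k$,
$$\|u1_{R_kI}\|^2\ge c_*\|u\|^2,\qquad u\in\mathcal Z_k.\tag{7}$$
Let $\|u\|=1$, and consider the law of $x/R_k$ under $u^21_D\,d\nu_n$. Note that $\langle x^l\varphi_i,\varphi_j\rangle=0$ if $|i-j|>l$.

If $d<\infty$, this law is carried by $[0,4]$. By Step 1 and Lemma 7 its mean is $2+o(1)$, so it gives mass at least $1/4$ to $I$.

If $d=\infty$, Step 1 shows that only diagonal terms contribute to its $l$-th moment once $k$ is large. By Lemma 7 this moment tends to $\binom{2l}l$, uniformly in $u$. These are the moments of the arcsine law on $[0,4]$, which gives positive mass to $I$. The method of moments yields (7).

*Step 3. A polynomial filter.* Fix a polynomial $\pi$ with values in $[0,1]$ on $[0,40]$, such that $\pi\ge2/3$ on $I$ and $\pi\le1/3$ on $[0,40]\setminus I'$. With $m=\lceil18\log^3k\rceil$, put
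$$Q(R_ky)=\Big(\sum_{i>m/2}\binom mi\pi(y)^i(1-\pi(y))^{m-i}\Big)^2 .$$
This is a nonnegative polynomial of degree $\Delta=O(\log^3k)$, and $Q\le1$ on $[0,40R_k]$. By Hoeffding's inequality, $Q\ge1/2$ on $R_kI$, and $Q\le e^{-\log^3k}$ on $[0,40R_k]\setminus R_kI'$.

Let $u\in\mathcal W_k$. By the recurrence, $Qu$ belongs to $V_{2k}$ and is orthogonal to $V_{\lfloor k/2\rfloor}$. On $D\cap[40R_k,\infty)$, which is empty if $d<\infty$, Lemma 3 (3) gives $|Qu|\le e^{-2k}\|Qu\|$. In particular $\|Qu\|\le2\|u\|$.

Let $\psi\in V_{\lfloor k/2\rfloor}$ be the approximant of $q_n$ from Lemma 4. Then $\|q_n-\psi\|\le1$, and $|q_n-\psi|\le C\exp(-\log^3\lfloor k/2\rfloor)$ on $D\cap R_kI'$. Splitting $D$ into its parts in $R_kI'$, in $[0,40R_k]\setminus R_kI'$ and beyond $40R_k$, we obtain
$$|\langle Qu,q_n\rangle|=|\langle Qu,q_n-\psi\rangle|\le e^{-\frac12\log^3k}\|u\|,\qquad u\in\mathcal W_k.\tag{8}$$

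*Step 4. Conclusion.* Let $\eta=c_*/24$ and $u_i=\sum_{|j-k|\le i\Delta}a_j\varphi_j$. There is $i=O(\log^3k)$ with $\|u_{i+1}-u_i\|\le\eta\|u_i\|$. Otherwise $\|u_i\|^2\ge(1+\eta^2)^ia_k^2$ would exceed $\|q_n\|^2$ for some $i$ of this order. For this $i$ we have $u_i\in\mathcal W_k$ and $\langle Qu_i,q_n\rangle=\langle Qu_i,u_{i+1}\rangle$. By (8) and $\|u_i\|\ge|a_k|\ge e^{-\frac14\log^3k}$,
$$\langle Qu_i,u_i\rangle\le e^{-\frac12\log^3k}\|u_i\|+2\eta\|u_i\|^2\le3\eta\|u_i\|^2 .$$
Write $u_i=u'+u''$, where $u'$ collects the terms with $j\in Z$. Since $Q\ge0$, the map $u\mapsto\langle Qu,u\rangle^{1/2}$ is a seminorm. Together with (7), this gives
$$\sqrt{c_*/2}\,(\|u_i\|-\|u''\|)\le\langle Qu',u'\rangle^{1/2}\le\tfrac12\sqrt{c_*/2}\,\|u_i\|+\sqrt2\,\|u''\| .$$
Thus $\|u''\|\ge c\|u_i\|\ge c|a_k|$. So some $j\notin Z$ with $|j-k|\le\sqrt k$ has $|a_j|\ge ck^{-1/4}|a_k|$, and this $j$ has the required property. ∎

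**Corollary 9** Fix $b\in D$. There is $C$ such that, for every large $K$, some integer $k\in[K,K\lambda^C]$ satisfies
$$|(q_n-\Pi_kq_n)(b)|\ge\exp\big(-\tfrac12\gamma_n\log^2k-C\log k\log\log k\big).$$

*Proof.* By Corollary 5 (1) and Lemma 6, $\sum_{j\ge K}a_j^2\approx e^{-\gamma_n\lambda^2}$. Hence, for a large constant $A$, the indices beyond $K\lambda^A$ contribute less than half of $\sum_{j\ge2K}a_j^2$. So some index in $[2K,K\lambda^A]$ has a coefficient of size $\succeq e^{-\gamma_n\lambda^2/2}$.

Lemma 8 then gives $j\in[K,2K\lambda^A]$ with $|a_j\varphi_j(b)|\succeq e^{-\gamma_n\lambda^2/2}$. Since $a_j\varphi_j=\Pi_{j+1}q_n-\Pi_jq_n$, either $k=j$ or $k=j+1$ has the required property. ∎

## 3 Main Result

We return to the algorithm of Section 1. At date $n$, the norms and the projection $\Pi_K$ are those of Section 2 with $d=d_n$.

**Theorem 10** Assume (A), and let $\delta>0$. Let $L(K)\le\infty$ satisfy $L(K)\ge\exp\big(((\gamma\vee\Gamma)+\delta)\log^2K\big)$. Then there is $C>0$ such that the following hold for all large $K$.

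(1) For $n=1,\dots,N-1$,
$$\Big|\log\inf_{\psi\in V_K}\int_{D_n}|q_n-\psi|^2d\nu_n+\gamma_n\log^2K\Big|\le C\log K\log\log K .$$

(2) $\mathcal E(K,L(K))\le\exp(-\gamma\log^2K+C\log K\log\log K)$.

(3) There is an integer $k\in[K,K(\log K)^C]$ such that
$$\mathcal E(k,L(k))\ge\exp(-\gamma\log^2k-C\log k\log\log k).$$

*Proof.* Assertion (1) is Corollary 5 (1) together with Lemma 6. Put $\varepsilon=e^{-\gamma\lambda^2/2}$ and $\xi_n=\hat q_n-\Pi_KP_nU_{n+1}$.

*The sampling error.* We first show that, with probability at least $1-Ne^{-K}$,
$$\|\xi_n\|\le\varepsilon':=\exp\big(-\tfrac12((\gamma\vee\Gamma)+\tfrac\delta2)\lambda^2\big),\qquad n=1,\dots,N-1.\tag{9}$$
There is nothing to prove if $L=\infty$. Otherwise we argue as in [9, Theorem 4 (1)], but with exponential inequalities, as in [3].

Condition on the samples used at the later dates, and let $\bar q=\Pi_KP_nU_{n+1}$. Corollary 5 (3) gives $\|\bar q\|_\infty\preceq1$. Lemma 3 (2) gives $\Lambda:=\max_{j<K}\|\varphi_j\|_\infty^2\preceq e^{\Gamma\lambda^2}$. Consider the empirical Gram matrix and the empirical residuals
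$$\hat G_{jl}=\frac1L\sum_i(1_{D_n}\varphi_j\varphi_l)(X_i(T_n)),\qquad\hat r_j=\frac1L\sum_i(1_{D_n}\varphi_j)(X_i(T_n))\big(Y_i-\bar q(X_i(T_n))\big).$$
The summands of $\hat G_{jl}$ have mean $1_{\{j=l\}}$, and their absolute value and variance are at most $\Lambda$. The summands of $\hat r_j$ have mean zero, variance $\preceq1$, and absolute value $\preceq\sqrt\Lambda$.

Both $L/(K^2\Lambda)$ and $L(\varepsilon'/K)^2$ are $\succeq e^{\delta\lambda^2/2}$, and $\sqrt\Lambda\,\varepsilon'\le1$. By Bernstein's inequality for sums of independent variables, each of the events
$$|\hat G_{jl}-1_{\{j=l\}}|>\frac1{2K},\qquad|\hat r_j|>\frac{\varepsilon'}K$$
has probability at most $e^{-2K}$. If none of them occurs, then $\hat G^{-1}$ has operator norm at most $2$. The coefficient vector of $\xi_n$ is $\hat G^{-1}\hat r$, so $\|\xi_n\|\le2\varepsilon'/\sqrt K$. A union bound proves (9). From now on we work on the event (9).

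*The upper bound.* Let $e_n=v_n-U_n\ge0$. Let $E_n$ be the symmetric difference of $S_n$ and $(0,b_n)$, and put $\omega_n=|q_n-g_n|1_{E_n}$. Considering the cases $x\in S_n$ and $x\notin S_n$ separately, we find
$$e_n=\omega_n+1_{S_n^c}P_ne_{n+1}.\tag{10}$$
We have $E_n\subset(0,d_n\wedge\kappa)$, and on $E_n$ the value $g_n$ lies between $q_n$ and $\hat q_n$. By Lemma 2 (1),
$$c|x-b_n|\le\omega_n(x)\le|q_n-\hat q_n|(x),\qquad x\in E_n.\tag{11}$$
Moreover
$$q_n-\hat q_n=(q_n-\Pi_Kq_n)+\Pi_KP_ne_{n+1}-\xi_n.\tag{12}$$

We prove by backward induction on $n$ that
$$\sup e_n\preceq\varepsilon,\qquad\sup P_{n-1}e_n\preceq\varepsilon^2.\tag{13}$$
This is trivial for $n=N$. Assume it for $n+1$, and fix a compact interval $I_n\subset(0,d_n\wedge\kappa)$ with $b_n$ in its interior.

By Corollary 5 (2), (3), Lemma 3 (2) and (9), each term on the right of (12) is at most $e^{-c\lambda^2}$ on $D_n$. So (11) gives $E_n\subset I_n$. On $I_n$, Corollary 5 (1) and Lemma 3 (1) give the better bounds
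$$|q_n-\Pi_Kq_n|\preceq\varepsilon,\qquad|\Pi_KP_ne_{n+1}|\preceq\varepsilon^2,\qquad|\xi_n|\preceq e^{-\delta\lambda^2/4}\varepsilon.\tag{14}$$
Using (11) again, we see that $\sup\omega_n\preceq\varepsilon$ and that $E_n$ has Lebesgue measure $\preceq\varepsilon$. The transition density from $T_{n-1}$ to $T_n$ is bounded on $I_n$, uniformly in the starting point. Hence $\sup P_{n-1}\omega_n\preceq\varepsilon^2$, and (10) gives (13) for $n$.

The case $n=1$ of (13) proves assertion (2), since the complement of the event (9) contributes at most $\kappa Ne^{-K}$.

*The lower bound.* Choose $n$ with $\gamma_n=\gamma$, and let $k$ be given by Corollary 9 for $b=b_n$. We run the algorithm with $k$ basis functions, and write $K$ for $k$ from here on.

At $b_n$, the first term on the right of (12) has absolute value $\succeq\varepsilon$. By (14), the other two terms are negligible in comparison. Since $q_n(b_n)=g_n(b_n)$, we obtain
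$$\eta:=|g_n-\hat q_n|(b_n)\approx\varepsilon .$$
We have $\|\hat q_n\|\le\kappa+1$, so $|\hat q_n'|\le CK^3$ on $I_n$ by Lemma 3 (1). Thus $g_n-\hat q_n$ has constant sign on the interval $|x-b_n|\le c\eta K^{-3}$. The rule takes the same decision on both halves of this interval, so one half is contained in $E_n$. By (11),
$$\int_{I_n}\omega_n\,dx\ge c\,\eta^2K^{-6}\succeq\varepsilon^2 .$$

The rule never stops on $[\kappa,\infty)$ before maturity. Iterating (10), we get
$$P_0e_1(x_0)\ge E\big[\omega_n(X(T_n));\ X(T_j)\ge\kappa\text{ for }1\le j<n\big],$$
where the expectation is over $X$ only. On the event inside the expectation, $X(T_n)$ has a continuous positive sub-probability density, which does not depend on $K$. So $P_0e_1(x_0)\succeq\varepsilon^2$. The loss is always nonnegative and the event (9) has probability at least $1/2$, so assertion (3) follows. ∎

For $L(\cdot)$ as in Theorem 10, let $K(\epsilon)$ be the least $K$ such that $\mathcal E(k,L(k))\le\epsilon$ for all $k\ge K$. For $\beta=1/2$, write $K_{\rm in}(\epsilon)$ and $K_{\rm all}(\epsilon)$ for this number when all $d_n=\kappa$ and when all $d_n=\infty$, respectively.

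**Corollary 11** Under the assumptions of Theorem 10, as $\epsilon\to0$,
$$\log K(\epsilon)=\sqrt{\gamma^{-1}\log(1/\epsilon)}+O(\log\log(1/\epsilon)).$$
In particular $K_{\rm all}(\epsilon)=K_{\rm in}(\epsilon)^{\theta+o(1)}$, where
$$\theta=2\left(\frac{\min_{1\le n<N}\{(T_{n+1}-T_n)^{-1}+(2T_n)^{-1}\}}{\min_{1\le n<N}\{(T-T_n)^{-1}+(2T_n)^{-1}\}}\right)^{1/2}\ge2 .$$
If $N=2$, then $\theta=2$. For equally spaced dates, $\theta/\sqrt N\to4-2\sqrt2$ as $N\to\infty$.

*Proof.* Theorem 10 (2), (3) give $\sup_{k\ge K}\mathcal E(k,L(k))\approx e^{-\gamma\log^2K}$, and inverting this gives the first formula. The expression for $\theta$ follows from (1), and $\theta\ge2$ because $T_{n+1}\le T$. For $T_n=nT/N$, the numerator is asymptotic to $N/T$. The denominator tends to $T^{-1}\min_{0<u<1}\{(1-u)^{-1}+(2u)^{-1}\}=(1+2^{-1/2})^2/T$. ∎

The exponent $\theta$ depends only on the exercise dates. For 50 equally spaced dates it is about $8.3$.

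**Remark 12** (1) By (13), on the event (9) the distances from $P_nU_{n+1}$ and from $q_n$ to $V_K$ differ by $\preceq\varepsilon^2$. So the approximation terms in [9, Corollary 5] add up to $\approx\varepsilon$. For the put, Theorem 10 shows that their sum can be replaced by its square, up to a factor $e^{C\lambda\log\lambda}$, and by no higher power.

(2) Under (A), all finite choices of the $d_n$ give the same $\gamma$ as the in-the-money choice. More generally, every set satisfying assumption (A1) of [9] contains $(0,b_n)$. Lemma 6 with $d=b_n$ therefore bounds the distance from $q_n$ to $V_K$ from below on every such set, even one that depends on $K$. For equally spaced dates the minimum defining $\gamma$ in the in-the-money case is attained at $n=N-1$, where $P_nU_{n+1}=q_n$. In that case no admissible choice of the sets $D_n$ improves the order of the approximation terms in [9].

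(3) For equally spaced dates and finite $d_n$, we have $\Gamma<\gamma$. So for each $\delta>0$, a loss of at most $\epsilon$ is reached with $\epsilon^{-1-\delta}$ paths per date and $\epsilon^{-o(1)}$ basis functions.

(4) All statements are asymptotic in $K$ for a fixed model, and the constants are not uniform in $N$. We do not claim the lower bound on the loss for every $K$, since the error at $b_n$ oscillates. We have not treated the variants in which the same paths are used at all dates, or a constant is added to the weighted Laguerre basis.

## References

[1] D. Belomestny, Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates, Finance Stoch. 15 (2011), 655–683.

[2] E. Clément, D. Lamberton and P. Protter, An analysis of a least squares regression method for American option pricing, Finance Stoch. 6 (2002), 449–471.

[3] A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013), 819–834.

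[4] R. A. DeVore and G. G. Lorentz, Constructive Approximation, Springer, 1993.

[5] D. Egloff, Monte Carlo algorithms for optimal stopping and statistical learning, Ann. Appl. Probab. 15 (2005), 1396–1432.

[6] S. Gerhold, The Longstaff–Schwartz algorithm for Lévy models: results on fast and slow convergence, Ann. Appl. Probab. 21 (2011), 589–608.

[7] P. Glasserman and B. Yu, Number of paths versus number of basis functions in American option pricing, Ann. Appl. Probab. 14 (2004), 2090–2119.

[8] A. Ibáñez and C. Velasco, The optimal method for pricing Bermudan options by simulation, Math. Finance 28 (2018), 1143–1180.

[9] S. Kusuoka, Monte Carlo method for pricing of Bermuda type derivatives, RIMS Kôkyûroku 1264 (2002), 219–226.

[10] F. A. Longstaff and E. S. Schwartz, Valuing American options by simulation: a simple least-squares approach, Rev. Financ. Stud. 14 (2001), 113–147.

[11] A. Máté, P. Nevai and V. Totik, Asymptotics for the ratio of leading coefficients of orthonormal polynomials on the unit circle, Constr. Approx. 1 (1985), 63–69.

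[12] E. A. Rakhmanov, On the asymptotics of the ratio of orthogonal polynomials II, Math. USSR Sb. 46 (1983), 105–117.

[13] L. Stentoft, Convergence of the least squares Monte Carlo approach to American option valuation, Management Sci. 50 (2004), 1193–1203.

[14] G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., 1975.

[15] D. Z. Zanger, General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm, Math. Oper. Res. 45 (2020), 923–946.
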